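# Worst-Case Multiplicity of Stable Attractors in Weakly Coupled Neural Models with Symmetric or Noisy Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $N$ double-well neurons with Gaussian couplings of strength $g$, a perturbative estimate of Marino, Livi and Politi gives $2^Ne^{-N\Delta}$ stable fixed points, with $\Delta=\exp[-(2/27+o(1))/g^2]$ as $g\to0$. We prove that this law is a lower bound on the multiplicity far beyond random ensembles, with $g$ the largest Euclidean norm of a row. It holds for every symmetric matrix of small operator norm, at every size. It also holds for every asymmetric matrix of small operator norm, with high probability at large $N$, after adding Gaussian noise that may be exponentially small in $1/g^2$. The constant $2/27$ is optimal in both cases, if one counts sign patterns carried by stable states with all neurons in their wells. With noise and small $g$, a bound of the same form holds for any operator norm below 2, and an example shows that it fails above 2.

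*Keywords: Stable Attractors, Neural Networks, Worst-Case Couplings, Concentration of Measure*

*Introduction* – Networks of bistable units serve as memories, as classifiers and as analog optimizers. In each case one wants to know how many of the $2^N$ states of the uncoupled network withstand the interactions. MacKay and Sepulchre [1] proved that all of them do, for any architecture, if the sums of the absolute values of the couplings entering each unit are small. For a dense matrix with entries of size $g/\sqrt N$, this requires $g\lesssim N^{-1/2}$. At fixed $g$, the counts known to us rely on a specific random ensemble. Examples are the mean-field theory of Stern, Sompolinsky and Abbott [2], the study of Coherent Ising Machines in [3], and the replica computation of [4].

Marino, Livi and Politi [5] recently proposed a simple estimate for double-well neurons. They freeze the local fields at their uncoupled values, discard a state when one field exceeds the fold threshold, and count the survivors by order statistics. They expect the method to extend to other matrices. They also point out that, for planted or trained couplings, the independence needed for order statistics is lost.

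In this Letter we show that, as a weak-coupling lower bound, their estimate needs almost no statistical hypothesis. Two norms of the matrix suffice, together with either symmetry or a very small Gaussian component. We then show by examples that the bound cannot be improved.

The closest results of this worst-case type come from discrepancy theory. Akbas and Sra [6] count the sign vectors that keep all the linear fields of an arbitrary matrix bounded. This applies to the frozen-field criterion, with a loss $\Delta=O(g^2)$, but it does not produce fixed points of the nonlinear system. Bansal *et al.* [7] treat a worst-case matrix plus Gaussian noise, again for linear constraints and with many more variables than constraints. We borrow their idea of a weighted second moment controlled by subgaussian overlaps.

*The model* – We consider

$$\dot x_i=-f(x_i)+\sum_{j=1}^NW_{ij}x_j,\qquad f(x)=x^3-x. \tag{1}$$

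We write $\|W\|$ for the operator norm and $\|W\|_{\rm row}=\max_i(\sum_jW_{ij}^2)^{1/2}$. The letter $G$ denotes a Ginibre matrix, with independent $\mathcal N(0,1/N)$ entries. The model of [5] is $W=gG$, for which $\|W\|_{\rm row}\to g$ and $\|W\|\to2g$.

The two wells of a neuron are the regions $\pm x>1/\sqrt3$. Let $X:[-\kappa,\infty)\to[1/\sqrt3,\infty)$ be the inverse of $f$ on the right well, where $\kappa=2/3^{3/2}$ is the fold threshold. The function $X$ is increasing and concave, with $X'(0)=1/2$ and $|X(t)-1|\le2|t|$.

We say that a pattern $s\in\{\pm1\}^N$ *survives* if (1) has a linearly stable fixed point (SFP) with $s_ix_i>1/\sqrt3$ for all $i$. Let $\mathcal S(W)$ be the number of surviving patterns, and define the depletion rate

$$\Delta(W)=\ln2-N^{-1}\ln\mathcal S(W).$$

The network has at least $2^Ne^{-N\Delta}$ SFPs. With $\Phi$ the standard normal distribution function, the estimate of [5] reads

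$$\Delta\simeq-\ln\Phi(\kappa/g)=\exp\left[-\frac{2/27+o(1)}{g^2}\right],\qquad g\to0. \tag{2}$$

*Results* – For symmetric couplings no randomness is needed.

**Theorem 1.** *For every $0<c<2/27$ there is $\rho_0>0$ with the following property. For every $N$ and every symmetric $W$ with $\|W\|\le\rho_0$ and $\|W\|_{\rm row}\le g$,*

$$\Delta(W)\le e^{-c/g^2}.$$

At large $N$ a typical pattern may have many neurons beyond the fold. Flipping them shifts the other fields, and could start an avalanche. We instead minimize the energy plus a fixed price for each flip. The minimizer is an SFP, and the operator norm limits the number of flips to twice the number of neurons that were initially at risk (End Matter B).

Asymmetric couplings have no energy, and we use a small amount of noise instead. Define

$$c(\rho)=\frac12\sup_{0<t<\kappa}t^2\,\big[1-\rho X'(-t)\big]_+^2 .$$

This function is nonincreasing and right-continuous. It equals $2/27$ at $\rho=0$ and is positive exactly when $\rho<2$.

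**Theorem 2.** *Let $\rho<2$ and $0<c<c(\rho)$. There are $\gamma,g_0>0$ such that the following holds for each fixed $g\le g_0$. Let $M$ be any real $N\times N$ matrix and $\epsilon$ any number with*

$$\|M\|\le\rho,\qquad\|M\|_{\rm row}^2+\epsilon^2\le g^2,\qquad\epsilon\ge e^{-\gamma/g^2}.$$

*Then, uniformly in $M$ and $\epsilon$,*

$$\mathbb P\big(\Delta(M+\epsilon G)\le e^{-c/g^2}\big)\to1\qquad(N\to\infty).$$

This concerns typical realizations of the noise. The proof (End Matter C) computes, for each pattern, the correction that would bring all fields inside the fold. The correction is so small that, although $\epsilon$ is tiny, the noise supplies it for an exponentially large set of patterns.

*Different ensembles* – Take $W=gJ$ with $\|J\|_{\rm row}\le1$ and $\|J\|$ bounded, and let $g\to0$. By Theorem 1, the right-hand side of (2) bounds $\Delta$ from above for every symmetric $J$. The matrix may be dense or sparse, Hebbian, trained, or an instance given to an Ising machine.

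Theorem 2 gives the same conclusion for any asymmetric $J$ with a small independent Ginibre component. This includes Gaussian matrices with any reciprocal correlation in $(-1,1)$. It also allows a planted part of operator norm $\rho<2$ and small rows, with $c(\rho)$ in place of $2/27$.

The next result shows how far these statements can go.

**Theorem 3.** *Let $c>2/27$ and let $g$ be small enough, depending on $c$.*

*(a) There are symmetric matrices of arbitrarily large size, with $\|W\|=\|W\|_{\rm row}=g$, that have at most $2^N\exp(-Ne^{-c/g^2})$ SFPs in total.*

*(b) With probability tending to 1 as $N\to\infty$, $\Delta(gG)\ge e^{-c/g^2}$.*

*Moreover:*

*(c) For every $\rho>2$ and $\alpha>0$ there is $\eta>0$ such that, for all $N$ and all $E$ with $\|E\|\le\eta$,*

$$\mathcal S\big(\rho\,\mathbf 1\mathbf 1^{T}/N+E\big)\le2e^{\alpha N}.$$

Parts (a) and (b) show that the constant $2/27$ is optimal in Theorems 1 and 2. Together with Theorem 2, part (b) proves (2) for typical Ginibre matrices. At this logarithmic accuracy, the ensemble of [5] is therefore a worst case. In part (c) the rows of the unperturbed matrix have vanishing norm, yet almost all the entropy is lost. Hence the threshold 2 in Theorem 2 cannot be raised.

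*Conclusions and perspectives* – The weak-coupling depletion law found by order statistics is a sharp bound for all symmetric matrices of small norm, and for all slightly noisy ones. We have not shown that the noise can be removed for asymmetric matrices. In particular, independent non-Gaussian entries are covered only after adding a Gaussian component. We also do not know the best constant at fixed $\rho>0$. Finally, the upper bounds (b) and (c) concern surviving patterns, and do not count SFPs with a neuron outside both wells.

## END MATTER

Below, $|\cdot|$ is the Euclidean norm and $H_2$ is the binary entropy in nats. We use freely that $\mathbb P(\|G\|\le3)\to1$. We also use that a fixed point with $\min_if'(x_i)>\|W\|$ is stable, because its Jacobian has a negative definite symmetric part.

### A. A truncated model and its local fields

Fix $0<\theta<\theta'<\kappa$ and set $\ell=X'(-\theta')$. Let $T$ be the odd function with $T(t)=t$ on $[0,\theta]$ and

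$$T(t)=\theta+(\theta'-\theta)\tanh\frac{t-\theta}{\theta'-\theta},\qquad t\ge\theta.$$

It is a $C^2$ bijection from $\mathbb R$ onto $(-\theta',\theta')$, with $0\le\ln(1/T'(t))\le C|t|$. For $t\ge0$ define

$$\phi(t)=X(t),\qquad\phi(-t)=X(T(t))+X(-T(t))-X(t).$$

Then $\phi=X$ on $[-\theta,\infty)$, $\phi$ maps $\mathbb R$ onto $\mathbb R$, and $\phi''$ is bounded. Since $\phi'(-t)=X'(t)+T'(t)[X'(-T(t))-X'(T(t))]$, concavity of $X$ gives

$$0<\phi'\le\ell,\qquad\sqrt3\le\phi(t)+\phi(-t)\le2. \tag{3}$$

Write $\phi_s(h)_i=s_i\phi(s_ih_i)$. Suppose that $\|M\|\le\rho<1/\ell$ and $\|M\|_{\rm row}\le g$, and set $\lambda=(1-\ell\rho)^{-1}$. By contraction, the equation

$$h=M\phi_s(h)+\sigma z \tag{4}$$

has a unique solution $h(s,z)$, which is odd in $(s,z)$. We take $s$ uniform, $z$ an independent standard Gaussian vector, and $0\le\sigma\le2g^2$. Constants $C$, and the meaning of "small $g$", depend only on $\theta$, $\theta'$ and an upper bound for $\lambda$. In Sec. C they may also depend on the fixed exponents.

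Let $s^j$ be $s$ with entry $j$ flipped. For a scalar or vector function $F(s,z)$, let $\nabla F$ have the $2N$ columns $\frac12[F(s^j,z)-F(s,z)]$ and $\partial F/\partial z_j$.

Gross's inequality for this product measure is $\operatorname{Ent}(u^2)\le2\,\mathbb E|\nabla u|^2$ [8]. Apply it to $u=e^{tF/2}$, using $(e^{a/2}-e^{b/2})^2\le\frac18(a-b)^2(e^a+e^b)$. If $F$ is scalar and $|\nabla F|\le v$ everywhere, this gives $\operatorname{Ent}(e^{tF})\le\frac12t^2v^2\,\mathbb Ee^{tF}$. Herbst's argument then yields

$$\mathbb E\,e^{t(F-\mathbb EF)}\le e^{t^2v^2/2}. \tag{5}$$

**Lemma.** *For small $g$ the following hold.*

*(i) $\mathbb P(|h_i|>t)\le2\exp\big[-t^2/\big(2\lambda^2g^2(1+Cg)^2\big)\big]$ for all $i$ and $t>0$.*

*(ii) Let $F_i=\psi(s_i,h_i)$. Suppose that $\psi(1,\cdot)-\psi(-1,\cdot)$ and the first two derivatives of $\psi(\pm1,\cdot)$ are bounded. Then $\|\nabla F\|\le C_\psi$ and $\|\partial F/\partial z\|\le C_\psi\sigma$.*

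*Proof.* Fix $(s,z)$. Let $Q$ be the matrix with columns $h(s^j,z)-h(s,z)$, and let $D=\operatorname{diag}\phi'(s_ih_i)$. By (3) and (4), every column of $Q$ has norm at most $2\rho\lambda$. Taylor's formula gives

$$Q=M(DQ+R+B),$$

where $B$ is diagonal, $\|B\|\le2$, and $|R_{ij}|\le CQ_{ij}^2$. Hence

$$Q=M(I-DM)^{-1}(R+B).$$

Let $\Gamma=\|Q\|_{\rm row}$. The absolute row sums of $R$ are at most $C\Gamma^2$, and its absolute column sums are at most $C$. Schur's test gives $\|R\|\le C\Gamma$. Therefore $\Gamma\le g\lambda(2+C\Gamma)$, which for small $g$ implies

$$\Gamma\le2g\lambda(1+Cg),\qquad\|Q\|\le C.$$

Also, $\partial h/\partial z=\sigma(I-MD)^{-1}$ has norm at most $\sigma\lambda$. Thus $|\nabla h_i|\le g\lambda(1+Cg)$. Since $\mathbb Eh_i=0$ by oddness, (i) follows from (5).

For (ii), the matrix of flip differences of $F$ has the form $D_\psi Q+R_\psi+B_\psi$. Here $D_\psi$ and $B_\psi$ are bounded diagonal matrices, and $|(R_\psi)_{ij}|\le C_\psi Q_{ij}^2$. The same estimates apply. ∎

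### B. Symmetric matrices: proof of Theorem 1

Choose $\theta_0<\theta_1<\theta<\theta'<\kappa$ with $\theta_0>\sqrt{2c}$. Take $\rho=\rho_0$ so small that

$$\ell\rho\le\tfrac12,\qquad2\rho\le\theta-\theta_1,\qquad8\rho\le\theta_1-\theta_0.$$

We may assume $0<g=\|W\|_{\rm row}\le\rho$. Use (4) with $M=W$ and $\sigma=0$.

Let $U$ be a primitive of $\phi^{-1}$. For a pattern $\tau$ define

$$\mathcal E(\tau)=\min_x\Big[\sum_iU(\tau_ix_i)-\tfrac12x^TWx\Big].$$

The bracket is strongly convex in $x$, and its minimizer is $x=\phi_\tau(h(\tau))$.

Put $t_i=\tau_ih_i(\tau)$. To bound $\mathcal E(\tau^i)$, change only $x_i$, from $\tau_i\phi(t_i)$ to $-\tau_i\phi(-t_i)$. The diagonal entry $W_{ii}$ contributes at most $2\rho$, so

$$\mathcal E(\tau^i)-\mathcal E(\tau)\le\Psi(t_i)+2\rho,$$

where

$$\Psi(t)=U(\phi(-t))-U(\phi(t))+t[\phi(t)+\phi(-t)].$$

The function $\Psi$ is odd, and $\Psi'(t)=\phi(t)+\phi(-t)\ge1$.

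Given $s$, let $\tau=\tau(s)$ minimize $\mathcal E(\tau)+\Psi(\theta_1)\,\#\{i:\tau_i\ne s_i\}$. This penalization is in the spirit of Ekeland's variational principle. Comparing $\tau$ with each $\tau^i$ gives

$$t_i\ge-\theta_1-2\rho\ \ \text{if }\tau_i=s_i,\qquad t_i\ge\theta_1-2\rho\ \ \text{if }\tau_i\ne s_i. \tag{6}$$

In both cases $t_i\ge-\theta$, so the truncation is inactive. Thus $x$ is a fixed point of (1) with $f'(x_i)\ge1/\ell>\rho$, and $\tau$ survives.

Let $\mathcal F=\{i:\tau_i\ne s_i\}$ and $\mathcal B=\{i:|h_i(s)|>\theta_0\}$. By (3) and (4),

$$|h(\tau)-h(s)|^2\le16\rho^2\,\#\mathcal F.$$

By (6), each $i\in\mathcal F\setminus\mathcal B$ contributes at least $36\rho^2$ to the left-hand side. Hence $\#(\mathcal F\setminus\mathcal B)\le\frac12\#\mathcal F$, so $\#\mathcal F\le2\,\#\mathcal B$.

Now let $s$ be uniform. By the Lemma, $\mathbb E\,\#\mathcal F\le2pN$ with $p=2\exp[-(1-C\rho)\theta_0^2/(2g^2)]$. The pair $(\tau,\mathcal F)$ determines $s$. Subadditivity and concavity of the entropy therefore give

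$$N\ln2\le\ln\mathcal S(W)+NH_2(2p).$$

For $\rho$ small enough, $2p\le1/2$ and $H_2(2p)\le e^{-c/g^2}$. ∎

### C. Asymmetric matrices: proof of Theorem 2

#### 1. Reduction

Write the noise as a sum of two independent Ginibre matrices, one of amplitude $e^{-\gamma/g^2}$, and absorb the other into $M$. With probability tending to 1, the new $M$ has norm at most $\rho+3g$ and row norm at most $g(1+g)$. Since $c(\cdot)$ is right-continuous and $c<c(\rho)$ is strict, it suffices to treat the case

$$\|M\|\le\rho,\qquad\|M\|_{\rm row}\le g,\qquad e^{-2\gamma/g^2}\le\epsilon\le g^2.$$

Choose $c_1\in(c,c(\rho))$. Then choose $\theta<\theta'$ with $\ell\rho<1$ and $\theta^2/(2\lambda^2)>c_1$. Set

$$\gamma=(c_1-c)/12,\qquad p=e^{-c_1/g^2},$$

so that $p\le\epsilon^6$. Throughout, $g$ is small, and $N$ is large depending on $g$.

#### 2. Candidate fixed points

With $h$ from (4), define

$$x_i=s_iX(s_iT(h_i)),\qquad q=|x|^2/N\in[\tfrac13,\tfrac43].$$

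By the intermediate value theorem we can choose $q_0\in[\frac13,\frac43]$ such that $\mathbb Eq=q_0$ when $\sigma=\epsilon\sqrt{q_0}$. For each $s$, the map $z\mapsto x$ is a diffeomorphism onto the box $\{X(-\theta')<s_ix_i<X(\theta')\}$. Let $\pi$ be the density of $x$.

The point $x$ is a fixed point for $W=M+\epsilon G$ exactly when $\epsilon Gx=Y(x)$, where $Y(x)=f(x)-Mx$. Since $f(x)=T(h)$,

$$Y(x)=\sigma z+m,\qquad m=[T(h)-h]-M[x-\phi_s(h)].$$

Both brackets vanish outside $\mathcal B=\{i:|h_i|>\theta\}$, and their entries are bounded by $C|h_i|$. The vectors $x$ and $m$ are odd in $(s,z)$. By Lemma (ii) and (5), for every fixed vector $v$,

$$\mathbb Ee^{\langle v,x\rangle}\le e^{C|v|^2},\qquad\mathbb Ee^{\langle v,m\rangle}\le e^{C|v|^2}. \tag{7}$$

Call $x$ *good* if

$$\sum_{i\in\mathcal B}\big[1+h_i^2+z_i^2+(M^Tz)_i^2\big]\le pN,\qquad|x-s|^2\le Cg^2N,$$

$$|q-q_0|\le p,\qquad\big||z|^2/N-1\big|\le p.$$

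By Lemma (i) and Hölder's inequality, the first sum has mean at most $CNe^{-c_2/g^2}$ for some $c_2>c_1$. Also $\mathbb E|x-s|^2\le4\,\mathbb E|h|^2=O(g^2N)$, and $|\nabla q|\le C/\sqrt N$ by Lemma (ii). Hence $x$ is good with probability at least $0.9$.

Set

$$u=\frac{Y(x)}{\epsilon\sqrt q}=\sqrt{q_0/q}\,\Big(z+\frac m\sigma\Big).$$

For good $x$, both $|m|^2$ and $|\langle z,m\rangle|$ are at most $CpN$. Therefore

$$\big||u|^2-|z|^2\big|\le CpN/\epsilon^2. \tag{8}$$

Let $\varphi_x$ be the density of $\epsilon Gx$, which has law $\mathcal N(0,\epsilon^2qI)$. Define the weight

$$w(x)=\frac{\pi(x)\,\mathbf 1\{x\text{ good}\}}{\varphi_x(Y(x))\,|\det Y'(x)|}.$$

With $D$ as in Sec. A and $D_1=\operatorname{diag}X'(s_iT(h_i))$, a change of variables gives, for good $x$,

$$2^Nw(x)=\Big(\frac q{q_0}\Big)^{N/2}e^{(|u|^2-|z|^2)/2}\,\frac{\det(I-MD)}{\det(I-MD_1)}\prod_i\frac1{T'(h_i)}.$$

The matrices $D$ and $D_1$ agree outside $\mathcal B$. Differentiating $\ln\det(I-M\,\cdot)$ along the segment between them bounds the ratio of determinants by $e^{C\#\mathcal B}$. With (8) we obtain

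$$w(x)\le2^{-N}e^{CpN/\epsilon^2}. \tag{9}$$

#### 3. First moment

Let $r=\langle x,x'\rangle/(|x||x'|)$. Summing over fixed points, define

$$Z=\mathbf 1_{\|G\|\le5}\sum_xw(x),\qquad Z_2=\mathbf 1_{\|G\|\le5}\sum_{x,x'}w(x)w(x')(1+Nr^2).$$

When $\|G\|\le5$, the map $f-W$ is strongly monotone on each box. Each box then contains at most one fixed point.

The Kac–Rice formula [9] states that, for $\Theta\ge0$,

$$\mathbb E\sum_x\Theta(x,G)=\int\varphi_x(Y(x))\,\mathbb E\big[|\det(Y'(x)-\epsilon G)|\,\Theta(x,G)\,\big|\,\epsilon Gx=Y(x)\big]\,dx.$$

For pairs of non-collinear points it holds with the joint density and the product of the two determinants.

Condition on one good fixed point, or on two with $|r|\le1/2$. Then $G=\tilde G\Pi+K$. Here $\tilde G$ is Ginibre, $\Pi$ projects onto the orthogonal complement of the points, and $K$ is deterministic with rank at most 2 and $\|K\|\le C$. For one point, $\|K\|=|u|/\sqrt N\le2$. Since $\|Y'^{-1}\|\le\ell\lambda$,

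$$\mathcal D(x):=\frac{\det(Y'-\epsilon G)}{\det Y'}=(1+O(\epsilon))\det(I-\tilde GL),$$

where the prefactor and $L$ are deterministic, and $\|L\|\le C\epsilon$.

By orthogonal invariance we may take $L$ diagonal. Distinct principal minors of $\tilde G$ are uncorrelated. Those of order $k\ge1$ have mean zero and variance $k!/N^k$. Hence $\det(I-\tilde GL)$ has mean 1 and variance at most $\sum_{k\ge1}\|L\|^{2k}$. Under either conditioning, then,

$$\mathbb E(\mathcal D(x)-1)^2\le C\epsilon^2. \tag{10}$$

By the definition of $w$, $\mathbb EZ$ is the integral over good $x$ of $\pi(x)$ times the conditional mean of $|\mathcal D(x)|\mathbf 1_{\|G\|\le5}$. Since $\|\tilde G\|\le3$ implies $\|G\|\le5$, we get $0.8\le\mathbb EZ\le2$.

#### 4. Second moment

For each $s$, at most $2^{N+1}e^{-g^2N/2}$ patterns $s'$ have $|\langle s,s'\rangle|>gN$. By (9), such pairs contribute at most $Z$ to $Z_2$.

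All other good pairs have $|r|\le Cg$. By Kac–Rice, (10) and Cauchy–Schwarz, their mean contribution is at most

$$2\,\mathbb E\big[\chi\,(1+a^2)\,e^\Lambda\big]. \tag{11}$$

In (11), $x$ and $x'$ are independent with density $\pi$, and $a=\sqrt Nr$. The factor $\chi$ is the indicator that both are good and $|r|\le Cg$. The factor $e^\Lambda$ is the ratio of the joint Gaussian density to the product of its marginals:

$$\Lambda=-\frac N2\ln(1-r^2)+\frac{2r\langle u,u'\rangle-r^2(|u|^2+|u'|^2)}{2(1-r^2)}.$$

Put $b=\langle u,u'\rangle/\sqrt N$. When $\chi=1$, (8) gives

$$\Lambda\le ab-\tfrac12a^2+Cg(a^2+b^2).$$

Let $\bar x=\mathbb E[x\mid s]$. When $\chi=1$ we have $a=(1+O(p))(\alpha+\alpha_1)$ and $b=(1+O(p))(\beta+\beta_1)$, where

$$\alpha=\frac{\langle\bar x,\bar x'\rangle}{q_0\sqrt N},\qquad\alpha_1=\frac{\langle x-\bar x,x'\rangle+\langle\bar x,x'-\bar x'\rangle}{q_0\sqrt N},$$

$$\beta=\frac{\langle z,z'\rangle}{\sqrt N},\qquad\beta_1=\frac{\langle z,m'\rangle+\langle m,z'\rangle}{\sigma\sqrt N}+\frac{\langle m,m'\rangle}{\sigma^2\sqrt N}.$$

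We bound their subgaussian norms $\|V\|_{\psi_2}=\inf\{t:\mathbb Ee^{V^2/t^2}\le2\}$. In each scalar product we condition on one of the two copies.

- $\|\alpha\|_{\psi_2}\le C$, by (7) and Jensen's inequality. Clearly also $\|\chi\beta\|_{\psi_2}\le C$.
- $\|\alpha_1\|_{\psi_2}\le C\epsilon$. Indeed, given $s$, the vector $x-\bar x$ is a centered $C\epsilon$-Lipschitz function of $z$.
- $\|\chi\beta_1\|_{\psi_2}\le C\sqrt p/\epsilon^2\le C\epsilon$. This follows from (7) and the bound $|m|^2\le CpN$ for good points.

Since $1+a^2\le g^{-1}e^{ga^2}$, expression (11) is at most

$$\frac2g\,\mathbb E\big[\chi\,e^{\alpha\beta-\alpha^2/2}\,e^\Xi\big],\qquad\Xi=Cg(\alpha^2+\beta^2)+\frac Cg(\alpha_1^2+\beta_1^2).$$

Apply Hölder's inequality with exponents $\nu=1+\sqrt g$ and $\nu'=1+1/\sqrt g$. The bounds above and $\epsilon\le g^2$ give $\mathbb E[\chi e^{\nu'\Xi}]\le2$.

For the other factor, note that $\alpha$ depends only on $s$ and $s'$. Keep only the constraint $|z'|^2\le(1+p)N$ and integrate over $z$:

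$$\mathbb E\big[\chi\,e^{\nu(\alpha\beta-\alpha^2/2)}\big]\le\mathbb E\,e^{[\nu^2(1+p)-\nu]\alpha^2/2}\le\mathbb E\,e^{C\sqrt g\,\alpha^2}\le2.$$

We conclude that $\mathbb EZ^2\le\mathbb EZ_2\le C/g$.

#### 5. From positive to high probability

By the Paley–Zygmund and Markov inequalities, the set

$$\mathcal A=\{G:Z\ge0.4,\ Z_2\le C/g^2\}$$

has probability at least $g/C$. We upgrade this by concentration, a strategy going back to Frieze [10]. The matrix $\sqrt NG$ is a standard Gaussian vector. By Gaussian isoperimetry [8], with probability tending to 1 we can write $G=G_0+E$, with $G_0\in\mathcal A$ and Frobenius norm $\|E\|_F\le N^{-3/8}$.

Let $\Sigma=\sum_xw(x)xx^T$, summed over the fixed points for $G_0$. Then $\|\Sigma\|_F^2\le2NZ_2$, and so

$$\sum_xw(x)|Ex|^2\le\|E\|_F^2\,\|\Sigma\|_F\le CN^{-1/4}/g.$$

Thus the fixed points with $|Ex|\le N^{-1/10}$ carry weight at least $0.2$. By (9), there are at least $0.2\cdot2^Ne^{-CpN/\epsilon^2}$ of them, and their patterns are distinct.

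It remains to see that they persist when $G_0$ is replaced by $G$. Since $1/\ell>\rho$, there is $\delta>0$, independent of $g$ and $N$, such that every point $\xi$ within distance $\delta$ of a box lies in the same wells and has $f'(\xi_i)\ge\rho+2\delta$. For small $g$ we have $\|W\|\le\rho+\delta$.

On the sphere $|\xi-x|=\delta$, therefore,

$$\langle f(\xi)-W\xi,\ \xi-x\rangle\ge\delta^3-\epsilon\delta|Ex|>0.$$

Brouwer's theorem gives a fixed point inside the sphere. It is stable and has the same pattern as $x$. Finally, $p/\epsilon^2\le e^{-(c+8\gamma)/g^2}$, so $\Delta\le e^{-c/g^2}$. ∎

### D. Optimality: proof of Theorem 3

#### 1. Disjoint stars

Couple a hub $x_0$ symmetrically to $k=\lceil g^{-6}\rceil$ leaves, with weights $g/\sqrt k$. Both norms of this matrix equal $g$. It is symmetric with zero diagonal, so every SFP lies in the wells.

At a fixed point, $\max_ix_i^2\le1+g\sqrt k$, so the field on each leaf is $O(g^3)$. Eliminating the leaves gives

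$$F(x_0):=f(x_0)-\frac g{\sqrt k}\sum_{j=1}^ks_jX\big(s_jgx_0/\sqrt k\big)=0.$$

Stability requires $F'(x_0)>0$, by the Schur complement. On the relevant range, $F''=6x_0+o(1)$ has constant sign in each well. Hence each pattern carries at most one SFP.

Let $S=k^{-1/2}\sum_{j\ge1}s_j$ and $h_0=f(x_0)$. From $|X(t)-1|\le2|t|$ we get

$$|h_0-gS|\le2g^2|x_0|\le2g^2(1+2|h_0|).$$

Since $s_0h_0\ge-\kappa$, a surviving pattern has $gs_0S\ge-\kappa-4g^2$. By Stirling's formula for the binomial tail, this fails for a fraction $p=\exp[-(2/27+o(1))/g^2]$ of the patterns.

A direct sum of such stars has at most $2^N(1-p)^{N/(k+1)}$ SFPs. This proves (a).

#### 2. The Ginibre ensemble

If $\|G\|\le3$, a fixed point in the wells has $|x-s|\le2|f(x)|\le6g|x|$. Hence $q=|x|^2/N=1+O(g)$. We bound the mean number of fixed points in the wells with such $q$, using Kac–Rice.

Let $d_i=f'(x_i)>0$ and $J=\operatorname{diag}(d)-gG$. Let $V$ be the factor by which $J$ multiplies $(N-1)$-dimensional volume on $x^\perp$. It is independent of $Gx$.

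At a fixed point $Jx=2x^3$, so $|\det J|\le CNV$. Without conditioning, $\mathbb E|\det J|\ge g\,\mathbb EV/(2\sqrt N)$. So the conditional mean of $|\det J|$ is at most $Cg^{-1}N^{3/2}(\mathbb E\det J^2)^{1/2}$.

Expanding in principal minors, and using $k!\le e\sqrt N(k/e)^k$, we find

$$\mathbb E\det J^2=\sum_{I}(\#I)!\,\Big(\frac{g^2}N\Big)^{\#I}\prod_{i\notin I}d_i^2\le e\sqrt N\sum_{u\in\{0,1/N,\dots,1\}}e^{-Nu}\prod_i(d_i^2+ug^2).$$

Rounding $q$ up to a multiple of $1/N$ bounds the Gaussian density of $gGx$, up to a constant factor. The integral then factorizes. Let $n_q$ be the $\mathcal N(0,g^2q)$ density. Up to a factor polynomial in $N$, the mean number is at most

$$\sup_{u\in[0,1],\ q=1+O(g)}\Big[2e^{-u/2}\int_{1/\sqrt3}^\infty\sqrt{f'(x)^2+ug^2}\;n_q(f(x))\,dx\Big]^N.$$

Bound the square root by $f'+\min\{g,\,ug^2/(2f')\}$. The first term integrates to $\Phi(\kappa/(g\sqrt q))$. For the second, set $\delta=e^{-1/g^2}$. Note that $n_q(f)\le Cg^{-1}e^{-1/(40g^2)}$ wherever $f'<1$. For small $g$:

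- the region $f'\ge1$ contributes at most $ug^2/2$;
- the region $\delta\le f'<1$ contributes at most $u/8$;
- the region $f'<\delta$ contributes at most $\delta$.

The bracket is therefore at most $2\exp[-\Phi(-\kappa/(g\sqrt q))+\delta]$. Since $\Phi(-\kappa/(g\sqrt q))=\exp[-(2/27+o(1))/g^2]$, Markov's inequality proves (b).

#### 3. Operator norm above 2

Fix $\mu\in(0,\frac12)$ with $H_2(\mu)\le\alpha$. It suffices to show that, for small $\eta$, no surviving pattern has at least $\mu N$ entries of each sign.

Suppose otherwise, along a sequence of SFPs in the wells with $\|E\|\to0$. At a fixed point $|x|^2\le(1+\|W\|)N$. Passing to a subsequence, $\rho N^{-1}\sum_ix_i\to H$ and $N^{-1}\sum_i(f(x_i)-H)^2\to0$. Both signs occur with positive density, so $|H|\le\kappa$. As $X$ is $\frac12$-Hölder, $x_i-s_iX(s_iH)\to0$ in mean square.

Put $v=X(H)-X(-H)$. The roots of $f=H$ are $X(H)$, $-X(-H)$ and $-v$. By Vieta's formulas, $H=v(1-v^2)$, and the first two roots satisfy $\xi^2=v\xi+1-v^2$. Consequently

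$$\frac{|x|^2}N\to\frac{vH}\rho+1-v^2=(1-v^2)\Big(1+\frac{v^2}\rho\Big)\le1.$$

Consider the symmetric matrix $\rho\mathbf 1\mathbf 1^T/N-\operatorname{diag}f'(x_i)$. Its Rayleigh quotient at $\mathbf 1$ is $\rho+1-3|x|^2/N\ge\rho-2-o(1)$. By interlacing, all its eigenvalues except the largest are negative.

The largest eigenvalue is thus positive and isolated, with a gap bounded below. By the Bauer–Fike theorem and continuity, adding $E$ leaves an eigenvalue with positive real part. This contradicts stability and proves (c). ∎
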